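# Kernel-based identification of stable nonlinear systems: the exact trade-off between stability and smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable reproducing kernel Hilbert spaces (RKHSs) turn system identification into a regression problem with a closed-form solution. This paper determines which nonlinear systems such spaces can contain and how fast regularization networks can learn them. We consider discrete-time state space systems of any finite order, with hidden state, a scalar input in $[-1,1]$ and output noise. Their trajectories contract at rate $e^{-\lambda}$ on a convex invariant set, and the $j$-th derivatives of their nonlinearities are $O(e^{aj^2/2})$. We prove that the Kolmogorov widths of this class decay with exponent exactly $\lambda/a$, whatever the order. One stable RKHS contains all such systems with $a<2\lambda$. If $a>2\lambda$, no RKHS contains even the first-order ones. For uniform white input and Gaussian white noise, the best worst-case mean squared error of a regularization network is $N^{-2\lambda/(2\lambda+a)+o(1)}$. The upper bound extends to exponentially $\beta$-mixing inputs. The lower bound holds for every open-loop experiment, even if an oracle tunes polylogarithmically many bits of hyperparameters. Under finite smoothness, these estimators have no polynomial worst-case rate.

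## 1 Introduction

A dynamic system can be viewed as a function $f$ that maps the past inputs $x_t=(u_t,u_{t-1},\ldots)$ to the present noiseless output. Identification then amounts to learning $f$ from the examples $(x_t,y_t)$. A standard estimator is the regularization network (RN)

$$
\hat g_N=\arg\min_{g\in\mathcal H}\ \frac1N\sum_{t=1}^N\big(y_t-g(x_t)\big)^2+\gamma\|g\|_{\mathcal H}^2, \tag{1}
$$

where $\mathcal H$ is an RKHS. It needs neither a state estimate nor a model order.

Pillonetto [16] developed this view for linear and nonlinear systems together. He gave a sufficient condition for an RKHS to be *stable*, i.e. to contain only BIBO stable systems, and proposed a nonlinear stable spline kernel. He also proved consistency of (1) under a covariance summability condition, provided that the optimal predictor belongs to $\mathcal H$.

For linear systems this last hypothesis is mild. Stable spline spaces [17] accommodate all stable rational transfer functions, and the structure of stable RKHSs is well studied [4]. For nonlinear systems two questions remain. Does some stable RKHS contain the stable state space models? And how fast can (1) converge on them, if the kernel is chosen in the best possible way?

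Earlier work does not settle these questions. Fading memory systems can be approximated by Volterra series [5], and kernels suited to them are available [10,11]. Approximation bounds for random reservoirs are given in [9], and the metric entropy of Lipschitz fading memory classes is computed in [14]. Entropy-based rates for least squares from one trajectory appear in [20]. In static regression, linear estimators can be suboptimal [7]. The closest lower bound is that of [8]: every Gaussian process loses a polynomial factor on generalized additive functions in dimension at least three, with the exact exponent left open. The closest upper bound is that of [6], which controls the widths of images under holomorphic maps and so requires analyticity. Embeddings of classical smoothness spaces into RKHSs are studied in [18].

We show that both answers depend on a single ratio. Let $e^{-\lambda}$ be the contraction rate, and let the $j$-th derivatives of the nonlinearities grow at most like $e^{aj^2/2}$. This scale has analytic systems at one end ($a\to0$) and finite smoothness beyond the other ($a\to\infty$). For the class specified in Definition 2, we obtain the following results:

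- the best linear model with $M$ basis functions has worst-case error $M^{-\lambda/a+o(1)}$, with an exponent independent of the system order;
- a single stable RKHS contains every system with $a<2\lambda$, while for $a>2\lambda$ no RKHS contains the class;
- a family of stable kernels with one hyperparameter gives (1) the mean squared error $N^{-2\lambda/(2\lambda+a)+o(1)}$, for every stationary exponentially $\beta$-mixing input;
- with Gaussian noise and the error measured on uniform white input, no kernel improves this exponent. This remains true under open-loop input design and oracle selection among quasi-polynomially many kernels.

Section 2 recalls some facts on RKHSs and widths. Section 3 introduces the model class and states its widths. Section 4 treats stable RKHSs and Section 5 the convergence rates. Conclusions follow, and the longer proofs are in the Appendix.

Throughout, systems are causal, discrete-time and of output error type, with one input taking values in $U=[-1,1]$. Our kernels come from an existence argument and are not given in closed form.

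## 2 Brief overview on RKHSs and widths

The input space is $\mathcal X=U^\infty$, which is compact in the product topology. Its elements are written $x=(x^{(0)},x^{(1)},\ldots)$, with the most recent input first. The symbols $|\cdot|$ and $|\cdot|_2$ denote the maximum and Euclidean norms of a vector. Constants $C$ may change from line to line.

We use three standard facts on an RKHS $\mathcal H$ with kernel $\mathcal K$; see [1,16].

- (a) For given input locations, kernel and $\gamma$, the estimate (1) is linear in $Y=(y_1,\ldots,y_N)^T$.
- (b) If $\mathcal K=\sum_j\pi_j\mathcal K_j$ with $\pi_j>0$, and $g_j$ belongs to the RKHS $\mathcal H_j$ of $\mathcal K_j$, then finite sums satisfy $\|\sum_jg_j\|_{\mathcal H}^2\le\sum_j\|g_j\|^2_{\mathcal H_j}/\pi_j$.
- (c) Closed balls of $\mathcal H$ are closed under pointwise convergence, since they are weakly compact.

**Theorem 1 (Kiefer–Wolfowitz [13]).** *Let $V\subset C(\mathcal X)$ have dimension $d\ge1$. There are a probability measure on $\mathcal X$ and a basis $\phi_1,\ldots,\phi_d$ of $V$, orthonormal for that measure, such that $\sum_i\phi_i(x)^2\le d$ for all $x$.*

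The kernel $\mathcal K_V(x,x')=d^{-1}\sum_i\phi_i(x)\phi_i(x')$ therefore has RKHS $V$, and its norm $\|\cdot\|_V$ satisfies

$$
\mathcal K_V(x,x)\le1,\qquad \|g\|_V^2\le d\,\|g\|_\infty^2 . \tag{2}
$$

The *Kolmogorov width* of a set $\mathcal A\subset C(\mathcal X)$ is

$$
d_M(\mathcal A)=\inf_{\dim V\le M}\ \sup_{f\in\mathcal A}\ \inf_{g\in V}\|f-g\|_\infty ,
$$

where $V$ ranges over the linear subspaces of $C(\mathcal X)$.

## 3 State space systems and their linear approximation

### 3.1 The model class

Consider the system

$$
z_{t+1}=F(z_t,u_t),\qquad y_t=h(z_t,u_t)+e_t, \tag{3}
$$

whose state $z_t\in\mathbb R^n$ is not measured. Let $\Phi_t(z,w)$ be the state reached from $z$ under the input word $w$ of length $t$.

**Definition 2 (the class $\mathcal S$).** Let $n\ge1$, $\lambda>0$, $a>0$ and $L\ge2$. The class $\mathcal S=\mathcal S(n,\lambda,a,L)$ consists of the systems (3), with $F,h$ smooth on $[-2,2]^{n+1}$, that have two properties.

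1. *Stability.* There is a nonempty compact convex set $Z\subset[-1,1]^n$ with $F(Z\times U)\subset Z$, and $\|D_z\Phi_t(z,w)\|\le Le^{-\lambda t}$ for all $t\ge1$, $z\in Z$, $w\in U^t$.
2. *Smoothness.* For every $j\ge0$, all partial derivatives of order $j$ of $F$ and $h$ are bounded by $Le^{aj^2/2}$.

Factors such as $C^j$ or powers of $j!$ are absorbed by an arbitrarily small increase of $a$, together with a larger $L$. Hence analytic and Gevrey nonlinearities satisfy the second property for every $a>0$.

For each system fix $z^\circ\in Z$. Let $\zeta_t(x)$ be the state reached from $z^\circ$ by applying $x^{(t-1)},\ldots,x^{(0)}$. Stability and convexity give $|\zeta_{t'}-\zeta_t|\le2Le^{-\lambda t}$ for $t'\ge t$. So the limit

$$
f(x)=\lim_{t\to\infty}h\big(\zeta_t(x^{(1)},x^{(2)},\ldots),\,x^{(0)}\big) \tag{4}
$$

exists, uniformly over $\mathcal X$ and $\mathcal S$, and does not depend on $z^\circ$. We identify the system with $f\in C(\mathcal X)$. If $x$ and $x'$ share their first $t$ entries, then $|f(x)-f(x')|\le Ce^{-\lambda t}$.

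### 3.2 The widths

**Proposition 3 (widths of stable nonlinear systems).** *For all $n,\lambda,a,L$ as in Definition 2,*

$$
d_M(\mathcal S)=M^{-\lambda/a+o(1)}\qquad(M\to\infty).
$$

The exponent has a simple explanation. A component of frequency $e^\ell$ in a nonlinearity can have amplitude $e^{-\ell^2/(2a)}$. It makes the output oscillate with frequency up to $e^{\ell-\lambda l}$ in the input applied $l$ steps earlier. Resolving all these oscillations takes about $\prod_{l\le\ell/\lambda}e^{\ell-\lambda l}\approx e^{\ell^2/(2\lambda)}$ basis functions.

The main work is to show that no other mechanism costs more, although $F$ is composed with itself infinitely often. This upper bound is proved in the Appendix. The lower bound comes from the following systems, which are used again later.

### 3.3 A family of Hammerstein–Wiener systems

Let $\rho=e^{-\lambda}$, and let $\mu$ be the law on $\mathcal X$ of independent uniform inputs. Let $\mathcal B$ be the Banach space of smooth functions on $[-2,2]$ with finite norm $\|\psi\|_{\mathcal B}=\sup_je^{-aj^2/2}\|\psi^{(j)}\|_\infty$.

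If $\|\psi\|_{\mathcal B}\le1-\rho$ and $\|h\|_{\mathcal B}\le1$, the system $z_{t+1}=\rho z_t+\psi(u_t)$ with output $h(z_t)$ belongs to $\mathcal S$. Take $Z=[-1,1]$, and add zero states if $n>1$. Its functional is

$$
f_{\psi,h}=h\circ z_\psi,\qquad z_\psi(x)=\sum_{l\ge0}\rho^l\psi(x^{(l+1)}).
$$

For a large integer $\ell$, put $\omega=e^\ell$ and $\varepsilon=e^{-\ell^2/(2a)}$. Since $j\ell-\ell^2/(2a)\le aj^2/2$, the functions $\varepsilon\cos(\omega z)$ and $\varepsilon\sin(\omega z)$ lie in the unit ball of $\mathcal B$. Define

$$
\Lambda=\{l\in\mathbb N:\sqrt\ell\le l\le(\ell-2\sqrt\ell)/\lambda\},\qquad
D_l=\lfloor\omega\rho^le^{-\sqrt\ell}\rfloor,
$$

and let $\mathcal M=\prod_{l\in\Lambda}\{1,\ldots,D_l\}$, with cardinality $D$.

Let $J\ge1$ be an integer bounded by a fixed power of $\ell$. Split $U$ into $P=J\cdot\#\Lambda$ equal intervals, with centres $c_{il}$ indexed by $i\le J$ and $l\in\Lambda$. Fix a function $\theta$ supported in $(-1,1)$, with $\theta(s)=s$ on $[-\frac12,\frac12]$ and $\|\theta^{(j)}\|_\infty\le C^{j+1}(j!)^2$. For $m=(m_1,\ldots,m_J)\in\mathcal M^J$ set

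$$
\psi_m(u)=\sum_{i,l}\frac{2\pi m_{il}}{\omega\rho^l}\,\theta\big(P(u-c_{il})\big),\qquad f_m=\varepsilon\cos(\omega z_{\psi_m}).
$$

Finally, define

$$
E_i=\{x:\ |x^{(l+1)}-c_{il}|\le1/(2P)\ \ \forall l\in\Lambda\},\qquad v=\tfrac12\varepsilon^2(2P)^{-\#\Lambda}=\tfrac12\varepsilon^2\mu(E_i).
$$

**Lemma 4.** *As $\ell\to\infty$, one has $\max_m\|\psi_m\|_{\mathcal B}\to0$ and*

$$
\log D=\frac{\ell^2}{2\lambda}+o(\ell^2),\qquad \log v=-\frac{\ell^2}{a}+o(\ell^2). \tag{5}
$$

*Let $O\subset\mathcal X$ be a measurable set depending only on entries of index below $\sqrt\ell$. Then*

$$
\int_{E_i\cap O}\exp\big(\mathrm i\omega(z_{\psi_m}\pm z_{\psi_{m'}})\big)\,d\mu=0 \tag{6}
$$

*holds always with the plus sign, and with the minus sign if $m_i\ne m_i'$. In particular, functions $f_m$ with distinct blocks $m_i$ are orthogonal in $L_2(E_i,\mu)$, where each has squared norm $v$.*

**Proof:** The bumps in $\psi_m$ have disjoint supports and coefficients at most $2\pi e^{-\sqrt\ell}$. Moreover, $P^j\le\exp(aj^2/4+\log^2P/a)$ and $C^{j+1}(j!)^2\le C'e^{aj^2/4}$. Hence $\|\psi_m\|_{\mathcal B}\le C\exp(-\sqrt\ell+\log^2P/a)$, which tends to zero because $\log P=O(\log\ell)$.

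Summing $\log D_l=\ell-\lambda l+O(\sqrt\ell)$ over $\Lambda$ gives the first estimate in (5). The second follows from $\#\Lambda\cdot\log(2P)=O(\ell\log\ell)$.

Conditionally on $E_i$, the variables $s_l=P(x^{(l+1)}-c_{il})$, $l\in\Lambda$, are independent, uniform on $[-\frac12,\frac12]$, and independent of the remaining entries. On $E_i$, the phase $\omega z_{\psi_m}$ equals $2\pi\sum_{l\in\Lambda}m_{il}s_l$ plus a function of the remaining entries. Integration over the $s_l$ gives (6). The product formula for cosines gives the last statement. ∎

**Proof of the lower bound in Proposition 3:** Take $J=1$ and the least $\ell$ with $D\ge2M$, so that $\ell^2\sim2\lambda\log M$. By Bessel's inequality in $L_2(E_1,\mu)$, the average squared distance of the $f_m$ from any $M$-dimensional space is at least $v(1-M/D)\ge v/2$. Thus $d_M(\mathcal S)\ge\sqrt{v/2}=M^{-\lambda/a+o(1)}$. ∎

## 4 Stable RKHSs

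A kernel bounded on the diagonal induces a stable RKHS, since $|g(x)|\le\|g\|_{\mathcal H}\sqrt{\mathcal K(x,x)}$ [16]. The kernels below satisfy $\mathcal K(x,x)\le1$. By saturating the input, they extend to inputs of any amplitude with the same bound.

### 4.1 New kernels for nonlinear system identification

List as $\mathcal S_1,\mathcal S_2,\ldots$ the classes with rational $\lambda,a$ and integer $n,L$. For each $i\le j$, choose a space of dimension at most $2^j$ that approximates $\mathcal S_i$ within $2d_{2^j}(\mathcal S_i)$. In its functions, set to zero all input entries after the first $j^2$. This adds at most $C_ie^{-\lambda_ij^2}$ to the error.

Let $V_j$ be the sum of the constants and of all the spaces obtained up to stage $j$. The $V_j$ are nested, have memory $j^2$, and satisfy $\dim V_j\le j2^{j+1}$. Every class $\mathcal S$ is contained in listed classes whose ratio $\lambda/a$ is arbitrarily close to its own. So Proposition 3 gives, for every $\mathcal S$,

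$$
\delta_j:=\sup_{f\in\mathcal S}\ \min_{g\in V_j}\|f-g\|_\infty\le2^{-j\lambda/a+o(j)}. \tag{7}
$$

We use kernels of the form $\sum_{j\ge1}\pi_j\mathcal K_{V_j}$ with $\sum_j\pi_j=1$, namely

$$
\mathcal K_*=\sum_{j\ge1}\frac{\mathcal K_{V_j}}{j(j+1)},\qquad
\mathcal K_\alpha=(4^\alpha-1)\sum_{j\ge1}4^{-\alpha j}\mathcal K_{V_j}\quad(\alpha>0). \tag{8}
$$

They do not depend on $n,\lambda,a,L$.

For $f\in\mathcal S$, let $f_j$ be a best approximation in $V_j$, and put $f_0=0$, $\delta_0=L$. Then $\|f_j-f_{j-1}\|_\infty\le2\delta_{j-1}$. Fact (b) and (2) give

$$
\|f_j\|_{\mathcal H}^2\le4\sum_{i=1}^j\frac{\delta_{i-1}^2\dim V_i}{\pi_i}. \tag{9}
$$

### 4.2 Which systems fit in an RKHS

**Proposition 5 (the threshold $a=2\lambda$).**

1. *If $a<2\lambda$, then for all $n$ and $L$ the class $\mathcal S(n,\lambda,a,L)$ is a bounded subset of the stable RKHS of $\mathcal K_*$.*
2. *If $a>2\lambda$, no RKHS on $\mathcal X$, stable or not, contains $\mathcal S(1,\lambda,a,2)$.*

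**Proof:** For $\mathcal K_*$, the $i$-th term in (9) is at most $2^{i(1-2\lambda/a)+o(i)}$. If $a<2\lambda$ the series converges, and fact (c) proves part 1.

For part 2, suppose that $\mathcal H$ contains the class. We first obtain two uniform bounds from Baire's theorem.

The pairs with $\|\psi\|_{\mathcal B}\le1-\rho$ and $\|h\|_{\mathcal B}\le1$ form a complete metric space. It is covered by the sets $\{\|f_{\psi,h}\|_{\mathcal H}\le R\}$, $R\in\mathbb N$, which are closed by fact (c). One of them therefore contains a ball of $\mathcal B\times\mathcal B$. Since $f_{\psi,h}$ is linear in $h$, there are $\psi_0$, $\eta>0$ and $R$ with

$$
\|f_{\psi,h}\|_{\mathcal H}\le R\|h\|_{\mathcal B}\qquad\text{whenever }\|\psi-\psi_0\|_{\mathcal B}\le\eta. \tag{10}
$$

Next, let $q(x)$ be the supremum of $g(x)^2$ over the continuous $g$ in the unit ball of $\mathcal H$. This function is lower semicontinuous, and it is finite because $q(x)\le\mathcal K(x,x)$. So $q\le q_0<\infty$ on some nonempty open set $O$. We may take $O$ to depend on finitely many entries, and $\mu(O)>0$.

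Now take $J=1$, $\ell$ large, and $G_m=\varepsilon\exp(\mathrm i\omega z_{\psi_0+\psi_m})$. The factor involving $\psi_0$ cancels in $G_m\overline{G_{m'}}$. By (6), the $G_m$ are orthogonal in $L_2(E_1\cap O,\mu)$, with squared norm $2v\mu(O)$. Let $\phi_m$ be their normalizations in that space.

Let $\{g_i\}$ be an $\mathcal H$-orthonormal basis of the span of the real and imaginary parts of all the $G_m$. By (10), the coefficients of $G_m$ in this basis have squared Euclidean norm at most $2R^2$. Hence

$$
2v\mu(O)=|\langle G_m,\phi_m\rangle|^2\le2R^2\sum_i|\langle g_i,\phi_m\rangle|^2 .
$$

Sum over $m$, and use Bessel's inequality together with $\sum_ig_i^2\le q_0$ on $O$. This gives $Dv\le R^2q_0$. But for $a>2\lambda$, (5) shows that $Dv\to\infty$, a contradiction. ∎

The hypothesis of [16] that the system belongs to a stable RKHS can thus be met for all orders at once when $a<2\lambda$. It cannot be met for all stable $C^\infty$ systems, even those with one state and a known pole.

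## 5 Convergence rates of regularization networks for system identification

### 5.1 An achievable rate

The data are $y_t=f(x_t)+e_t$, $t=1,\ldots,N$, with the input locations $x_t$ known, as in [16]. For a stationary input, $\mu_x$ is the law of $x_t$ and $\|g\|_x^2=\int g^2d\mu_x$.

Let $\beta(k)$ be the total variation distance between the joint law of $\big((u_t)_{t\le0},(u_t)_{t\ge k}\big)$ and the product of its two marginals. The input is *exponentially $\beta$-mixing* if $\beta(k)\le Ce^{-ck}$ for some $c>0$.

**Proposition 6 (RN convergence rate).** *Assume that*

- *the input is stationary, $U$-valued and exponentially $\beta$-mixing;*
- *the noise vector is independent of the input, with zero mean and covariance at most $\sigma^2I_N$.*

*Let $\hat g_N$ be the RN (1) with kernel $\mathcal K_\alpha$, where $\alpha\le\lambda/a$, and $\gamma=1/N$. Then*

$$
\sup_{f\in\mathcal S}\ \mathbb E\|\hat g_N-f\|_x^2\le N^{-\frac{2\alpha}{2\alpha+1}+o(1)}.
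$$

*For $\alpha=\lambda/a$ the exponent is $2\lambda/(2\lambda+a)$.*

The proposition does not require $f\in\mathcal H$, so it applies on both sides of the threshold.

### 5.2 No kernel does better

In practice the kernel and $\gamma$ are tuned on the data, for example by marginal likelihood. The next result therefore allows an oracle to pick the best of many linear estimators after seeing both the data and the true system.

**Proposition 7 (lower bound with oracle tuning).** *Fix $\sigma>0$ and $c>0$, and let $Q\le\exp(\log^cN)$. Assume that*

- *the experiment is in open loop: the input is any $U$-valued sequence, deterministic or random, whose law does not depend on $f$;*
- *the noise is white Gaussian with variance $\sigma^2$, independent of the input;*
- *$A_1,\ldots,A_Q:\mathbb R^N\to L_2(\mu)$ are linear maps, which may depend on $N$, on $\mathcal S$ and on the input.*

*Then, uniformly over these choices,*

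$$
\sup_{f\in\mathcal S}\ \mathbb E\min_{q\le Q}\|A_qY-f\|_{L_2(\mu)}^2\ \ge\ N^{-\frac{2\lambda}{2\lambda+a}-o(1)}.
$$

By fact (a), this covers any family of RNs whose hyperparameters are stored in polylogarithmically many bits, however they are tuned. For uniform white input one has $\mu_x=\mu$, so Propositions 6 and 7 match.

**Remark 8 (finite smoothness).** The proof of Proposition 7 uses only the systems $f_m$. For fixed $a$ and $s$, the $C^s$ norms of their nonlinearities $\psi_m$ and $\varepsilon\cos(\omega z)$ tend to zero. The bound therefore holds, with every $a$, on the first-order Hammerstein–Wiener systems with pole $e^{-\lambda}$ and nonlinearities in any fixed ball of $C^s$ around zero. Letting $a\to\infty$, the worst-case error on that class is at least $N^{-o(1)}$, however large $s$ is.

**Remark 9 (slow dynamics).** In terms of the time constant $\tau=1/\lambda$, reaching root mean squared error $\epsilon$ takes $\epsilon^{-2-a\tau+o(1)}$ samples. The time constant enters the exponent, while the system order affects only the $o(1)$ term.

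## 6 Conclusions

For the exponentially stable state space systems of Definition 2, the reach of kernel-based identification is set by the ratio $\lambda/a$. This ratio is the exponent of the best linear approximation. The class fits in a stable RKHS when the ratio exceeds $1/2$, and in no RKHS when it is below $1/2$. It also fixes the best convergence exponent of regularization networks.

Membership in an RKHS at the boundary $a=2\lambda$ is not decided here. It also remains open whether a kernel that is cheap to evaluate attains the optimal exponent.

## Appendix

### Proof of the upper bound in Proposition 3

We follow the Fourier modes of the state backwards in time. Contraction lowers their frequency, and any other transition has a small amplitude. Frequency decompositions of this kind are used for transfer operators in [2] and, for ultradifferentiable maps, in [12]. The splitting of the class into finitely many cells follows an idea of [6]. We begin with two lemmas.

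Write $\|D^jG\|$ for the supremum of the norm of the $j$-th derivative of $G$, viewed as a multilinear map. Call a family of smooth maps *admissible* if for every $b>a$ there is $C$ such that all its members satisfy $\|D^jG\|\le Ce^{bj^2/2}$ for all $j\ge0$. Factors $C^jj^{Cj}$ are $e^{o(j^2)}$ and do not affect admissibility. In particular, Leibniz' rule shows that products of admissible families are admissible.

For each $\delta>0$ there is an admissible family of cutoffs with values in $[0,1]$, equal to one on a given compact set and supported in its $\delta$-neighbourhood. To obtain it, convolve indicator functions with a fixed mollifier whose derivatives are bounded by $C^{j+1}(j!)^2$.

For $b>a$ define

$$
G^\sharp(s)=\sum_{j\ge1}\frac{\|D^jG\|\,s^j}{j!\,e^{b(j-1)^2/2}},\qquad
\Gamma_b(\xi)=\exp\Big(-\frac{\log^2\max(1,|\xi|)}{2b}\Big).
$$

**Lemma 10.** *Let $b>a$.*

1. *One has $(G\circ H)^\sharp\le G^\sharp\circ H^\sharp$ on $[0,\infty)$. If $G$ and $DH$ range over admissible families, so does $G\circ H$.*
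2. *Let $g$ range over an admissible family supported in $[-3,3]^d$. Let $\varphi$ be real, with $\nabla\varphi$ in an admissible family. Suppose that some partial derivative satisfies $|\partial\varphi|\ge c_0>0$ on the support of $g$. Then $|\int ge^{\mathrm iR\varphi}|\le C\,\Gamma_b(R)$ for $R\ge1$.*
3. *The Fourier coefficients of such $g$ on $(-\pi,\pi)^d$ satisfy $|\hat g(\xi)|\le C\,\Gamma_b(\xi)$.*

**Proof:** The Faà di Bruno formula gives

$$
\frac{\|D^j(G\circ H)\|}{j!}\le\sum_{m\ge1}\frac{\|D^mG\|}{m!}\sum_{\substack{j_1+\cdots+j_m=j\\ j_l\ge1}}\ \prod_{l=1}^m\frac{\|D^{j_l}H\|}{j_l!}.
$$

The nonnegative integers $m-1,j_1-1,\ldots,j_m-1$ sum to $j-1$, so their squares sum to at most $(j-1)^2$. This proves the inequality in part 1. Admissibility gives uniform bounds $G^\sharp(s),H^\sharp(s)\le C(e^s-1)$. Conversely, a bound on $(G\circ H)^\sharp(s)$ at one $s>0$ gives $\|D^j(G\circ H)\|\le C_{b'}e^{b'j^2/2}$ for every $b'>b$. Since $b>a$ is arbitrary, part 1 follows.

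For part 2, integrate by parts $j$ times in the given variable. The amplitude becomes $R^{-j}$ times a sum of at most $(3j)^j$ terms, which up to unimodular constants have the form

$$
\partial^{j_0}g\cdot(\partial\varphi)^{-j-m}\prod_{l=1}^m\partial^{j_l}(\partial\varphi),\qquad m\le j,\quad j_0+\cdots+j_m=j.
$$

For $b'\in(a,b)$, each term is bounded by $C^{j+1}e^{b'j^2/2}$. The integral is thus at most $CR^{-j}e^{bj^2/2}$. Choosing $j=\lfloor(\log R)/b\rfloor$ gives part 2.

Part 3 is immediate for $\xi=0$. Otherwise it is part 2 with $R=|\xi|$ and a linear phase. ∎

Fix $0<\alpha<\lambda/a$ and put $p=1/(1+\alpha)$. Until Step 4, functions and subspaces are complex. For a set $\mathcal A$ of continuous functions on $\mathcal X$ define

$$
[\mathcal A]=\Big(\sup_{M\ge0}(M+1)^\alpha d_M(\mathcal A)\Big)^p .
$$

This is a version for sets of the quasi-norm of an approximation space [15]. It does not increase when all the functions are delayed by the same number of steps. A set of constants of modulus at most one has $[\mathcal A]\le1$.

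**Lemma 11.**

1. *If every member of $\mathcal A$ is a uniformly convergent sum $\sum_jg_j$ with $g_j\in\mathcal A_j$, then $[\mathcal A]\le\sum_j[\mathcal A_j]$.*
2. *Let $\mathcal G$ lie in a space of dimension $d$, with its members bounded by $\eta$. Then the set of products satisfies $[\mathcal G\cdot\mathcal A]\le(\eta d^\alpha)^p[\mathcal A]$.*

**Proof:** For part 1, discard the sets with $[\mathcal A_j]=0$ and assume $0<s:=\sum_j[\mathcal A_j]<\infty$. Given $M$, put $M_j=\lceil(M+1)[\mathcal A_j]/s\rceil-1$. Then $\sum_jM_j\le M$, and

$$
d_M(\mathcal A)\le\sum_jd_{M_j}(\mathcal A_j)\le\sum_j\frac{[\mathcal A_j]^{1+\alpha}}{(M_j+1)^\alpha}\le\frac{s^{1+\alpha}}{(M+1)^\alpha}.
$$

For part 2, taking products of the two spaces gives $d_M(\mathcal G\cdot\mathcal A)\le\eta\,d_{\lfloor M/d\rfloor}(\mathcal A)$. It remains to note that $M+1\le d(\lfloor M/d\rfloor+1)$. ∎

We now prove $[\mathcal S]<\infty$. All constants are uniform over $\mathcal S$.

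**Step 1: parameters.** Multiply $F$ and $h$ by a cutoff equal to one on $[-\frac32,\frac32]^{n+1}$ and supported in $(-2,2)^{n+1}$. They are then defined everywhere and admissible. By Lemma 10, so is $\Phi_t$ for each fixed $t\ge1$.

Choose $b>a$ and $\kappa$ with $\alpha/\lambda<\kappa<1/b$. For $k\in\mathbb Z^n$ put

$$
\mathbf e_k(z)=e^{\mathrm ik\cdot z},\qquad W_k=\exp\big(\tfrac12p\kappa\log^2\max(1,|k|)\big).
$$

Since $\kappa<1/b$, for every fixed $t\ge0$ we have

$$
\sum_{k\in\mathbb Z^n}\sum_{\nu\in\mathbb Z^t}\Gamma_b(k,\nu)^pW_k<\infty. \tag{11}
$$

Since $\kappa\lambda>\alpha$, we can fix an integer $T$ so large that $r:=4nLe^{-\lambda T}$ satisfies

$$
r\le\tfrac12,\qquad p\kappa\log(1/r)\ge n+p\alpha T+1. \tag{12}
$$

The second derivatives of $\Phi_T$ are uniformly bounded. So there is $\delta\in(0,1)$ such that $\|D_z\Phi_T\|\le r/(2n)$ on the $\delta$-neighbourhood of $Z\times U^T$.

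In Step 3 we split $\mathcal S$ into finitely many cells. For a given cell and $t$ a multiple of $T$, let $\mathcal A_k^t$ be the set of the functions $\mathbf e_k\circ\zeta_t$ of its systems. We claim that, for some $A\ge1$,

$$
[\mathcal A_k^t]\le AW_k\qquad\text{for all }k\text{ and }t. \tag{13}
$$

This is clear if $t=0$ or $k=0$. We argue by induction on $t$.

**Step 2: high frequencies.** Let $k\ne0$. Let $\chi$ be a cutoff for $Z\times U^T$, supported in its $\delta$-neighbourhood. The Fourier series of $\chi\cdot(\mathbf e_k\circ\Phi_T)$ gives, on $Z\times U^T$,

$$
\mathbf e_k(\Phi_T(z,w))=\sum_{k',\nu}c(k,k',\nu)\,e^{\mathrm i\nu\cdot w}\,\mathbf e_{k'}(z). \tag{14}
$$

Each coefficient is an integral with amplitude $\chi$ and phase $\Psi=k\cdot\Phi_T-k'\cdot z-\nu\cdot w$. On the support of $\chi$, the first derivatives of $k\cdot\Phi_T$ are at most $r|k|/2$ in the $z$ variables. They are at most $C_1|k|/2$ in the $w$ variables, for some $C_1\ge1$.

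Call $(k',\nu)$ *resonant* if $|k'|\le r|k|$ and $|\nu|\le C_1|k|$. For a nonresonant pair put $R=\max(|k'|,|\nu|)$. Then $|k|\le R/r$, so $\nabla\Psi/R$ ranges over an admissible family. There are two cases.

- If $R=|\nu|>C_1|k|$, one $w$ derivative of $\Psi$ has modulus at least $R/2$.
- Otherwise $|k'|>r|k|$ and $|k'|\ge rR/C_1$. Then one $z$ derivative of $\Psi$ has modulus at least $|k'|/2\ge rR/(2C_1)$.

Lemma 10 therefore gives

$$
|c(k,k',\nu)|\le C\,\Gamma_b(k',\nu)\qquad\text{for nonresonant }(k',\nu), \tag{15}
$$

with $C$ independent of $k$.

For each $|k'|\le r|k|$, collect the resonant terms into

$$
B_{kk'}(w)=\sum_{|\nu|\le C_1|k|}c(k,k',\nu)e^{\mathrm i\nu\cdot w}.
$$

This function lies in a space of dimension at most $(3C_1|k|)^T$ that does not depend on the system. It is bounded by a constant. Indeed, the sum over all $\nu$ is a Fourier coefficient in $z$ of a function bounded by one, and the omitted terms are controlled by (15).

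Now substitute in (14) the $T$ most recent inputs for $w$, and $\zeta_{t-T}$ delayed by $T$ steps for $z$. The left side becomes $\mathbf e_k\circ\zeta_t$. Lemma 11, the induction hypothesis, (15) and (11) give

$$
[\mathcal A_k^t]\le CA\,|k|^{n+p\alpha T}\max_{|k'|\le r|k|}W_{k'}+CA .
$$

For $|k|\ge1/r$, the maximum is at most

$$
\exp\big(\tfrac12p\kappa\log^2(r|k|)\big)=CW_k|k|^{-p\kappa\log(1/r)}.
$$

By (12), $[\mathcal A_k^t]\le CA(W_k/|k|+1)$. This is at most $AW_k$ for $|k|>k_0$, where $k_0$ does not depend on $A$, on $t$ or on the cell.

**Step 3: low frequencies.** Let $0<|k|\le k_0$, and let $Z'$ be the closed $\delta$-neighbourhood of $Z$. For $w\in U^T$, the map $\Phi_T(\cdot,w)$ preserves $Z$ and is $\frac14$-Lipschitz on the convex set $Z'$. Hence it preserves $Z'$.

On $Z'$ we have $\Phi_T(\cdot,w)^\sharp(s)\le s/4+Cs^2\le s/2$ for all $s$ up to some $s_0>0$. By Lemma 10,

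$$
\Phi_{mT}(\cdot,w)^\sharp(s_0)\le2^{-m}s_0\qquad(m\ge1,\ w\in U^{mT}).
$$

Also $\mathbf e_k^\sharp(s)\le Cs$ for $s\le s_0$. These bounds hold for every $b>a$, with $s_0$ depending on $b$. Take a cutoff $\chi'$ for $Z$ supported in $Z'$, and set

$$
G_k(z,w)=\chi'(z)\big(\mathbf e_k(\Phi_{mT}(z,w))-\mathbf e_k(\Phi_{mT}(z^\circ,w))\big).
$$

The functions $2^mG_k(\cdot,w)$, over all $m$, $w\in U^{mT}$ and systems, then form an admissible family. The bound of order zero follows from the one of order one, by convexity of $Z'$. So the Fourier coefficients of $G_k$ in $z$ satisfy $|G_{kk'}(w)|\le C2^{-m}\Gamma_b(k')$, with $C$ independent of $m$. By (11) we can fix $m$ so that, for every system,

$$
\sum_{k'}\ \sup_{w\in U^{mT}}|G_{kk'}(w)|^p\,W_{k'}\le\tfrac14 . \tag{16}
$$

With $m$ fixed, multiply $G_k$ by a cutoff in $w$ and expand in all the variables. On $U^{mT}$ this gives

$$
G_{kk'}(w)=\sum_\nu g(k,k',\nu)e^{\mathrm i\nu\cdot w},\qquad |g(k,k',\nu)|\le C\,\Gamma_b(k',\nu).
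$$

We can therefore split $\mathcal S$ into finitely many cells such that, on each cell and for each $0<|k|\le k_0$,

$$
\sum_{k',\nu}\big(\operatorname{osc}g(k,k',\nu)\big)^pW_{k'}\le\tfrac14 . \tag{17}
$$

Here osc is the diameter of the set of values taken over the cell. Indeed, (11) makes the tail of the sum small over the whole of $\mathcal S$. The finitely many remaining coefficients are bounded, so their ranges can be divided into finitely many small pieces.

Choose one reference system in the cell, and mark its coefficients with a star. For any system of the cell, with $z$ in its own set $Z$ and $w\in U^{mT}$,

$$
\begin{aligned}
\mathbf e_k(\Phi_{mT}(z,w))={}&\mathbf e_k(\Phi_{mT}(z^\circ,w))+\sum_{k'}G^*_{kk'}(w)\,\mathbf e_{k'}(z)\\
&+\sum_{k',\nu}(g-g^*)(k,k',\nu)\,e^{\mathrm i\nu\cdot w}\,\mathbf e_{k'}(z).
\end{aligned} \tag{18}
$$

In each term of the two sums, the factor depending on $w$ stays in a one-dimensional space as the system ranges over the cell.

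For $t\le mT$ and $|k|\le k_0$, a Fourier expansion in the $t$ inputs, with Lemmas 10 and 11, gives $[\mathcal A_k^t]\le C_2$. Set $A=\max(1,2C_2)$, so that (13) holds in these cases.

For $t>mT$, substitute in (18) the $mT$ most recent inputs for $w$, and the delayed $\zeta_{t-mT}$ for $z$. The first term on the right belongs to $\mathcal A_k^{mT}$. Lemma 11, the induction hypothesis, (16) and (17) give

$$
[\mathcal A_k^t]\le C_2+A/4+A/4\le AW_k .
$$

This completes the proof of (13).

**Step 4: the output.** Expand $h(z,u)=\sum_{k,\nu}\hat h(k,\nu)e^{\mathrm i\nu u}\mathbf e_k(z)$, where $|\hat h(k,\nu)|\le C\,\Gamma_b(k,\nu)$. By Lemma 11, (13) and (11), the set of $t$-th approximations in (4), taken over a cell, has $[\,\cdot\,]\le C$ for all multiples $t$ of $T$.

Convergence in (4) is uniform, so the same bound holds for the cell itself. Lemma 11, applied to the finitely many cells with zero adjoined, gives $[\mathcal S]<\infty$. Passing to real and imaginary parts at most doubles dimensions. Hence $d_M(\mathcal S)\le CM^{-\alpha}$ for every $\alpha<\lambda/a$. ∎

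### Proof of Proposition 6

**Error on the data.** Let $S:\mathcal H\to\mathbb R^N$ sample at $x_1,\ldots,x_N$. Put $\mathbf K=SS^*$ and $\|g\|_N^2=|Sg|_2^2+\|g\|_{\mathcal H}^2$. Let $j$ be the least integer with $2^{j(2\alpha+1)}\ge N$. By (7) and (9),

$$
\|f_j\|_{\mathcal H}^2+N\|f-f_j\|_\infty^2\le2^{j+o(j)}.
$$

Let $e$ be the noise vector and $\Delta$ the vector of samples of $f-f_j$. Since $\gamma=1/N$,

$$
\hat g_N-f_j=(S^*S+I)^{-1}\big(S^*(\Delta+e)-f_j\big).
$$

It follows that

$$
\|\hat g_N-f_j\|_N\le\|f_j\|_{\mathcal H}+|\Delta|_2+\big(e^T\mathbf K(\mathbf K+I)^{-1}e\big)^{1/2}.
$$

By (8), $\mathbf K$ is the sum of two positive semidefinite matrices, one of rank at most $\dim V_j$ and one of trace at most $N4^{-\alpha j}$. Weyl's inequalities give $\operatorname{tr}\mathbf K(\mathbf K+I)^{-1}\le\dim V_j+N4^{-\alpha j}$. Thus, for every input,

$$
\mathbb E\big[\|\hat g_N-f_j\|_N^2\mid u\big]\le N^{\frac1{2\alpha+1}+o(1)}. \tag{19}
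$$

**From the data to $\mu_x$.** Choose $j_1=O(\log N)$ with $4^{-\alpha j_1}\le1/N$. The first $j_1$ terms of $\mathcal K_\alpha$ sum to $\phi(x)^T\phi(x')$, where the vector $\phi$ has dimension $d\le N^C$, memory $j_1^2$, and $|\phi|_2\le1$. Every $g\in\mathcal H$ can be written as

$$
g=\vartheta^T\phi+g',\qquad|\vartheta|_2\le\|g\|_{\mathcal H},\qquad\|g'\|_\infty\le\|g\|_{\mathcal H}/\sqrt N. \tag{20}
$$

Put $q=j_1^2+\lceil\log^2N\rceil$ and $N_0=\lfloor N/q\rfloor$. The vectors $\phi_i=\phi(x_{iq})$, $i\le N_0$, depend on input blocks separated by at least $\log^2N$ steps. Apply the definition of $\beta$ once per block. For large $N$, their joint law is then within $N^{-2}$ in total variation of that of independent copies.

We use the following form of the matrix Chernoff bound [19, Theorem 1.1]. Let $X_1,\ldots,X_{N_0}$ be independent positive semidefinite $d\times d$ matrices, with mean $I$ and norm at most $R$. Then $\sum_iX_i\succeq(N_0/2)I$, except with probability at most $de^{-N_0/(8R)}$.

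Let $\Sigma=\int\phi\phi^Td\mu_x$ and $\tau=(\log^2N)/N_0$. Apply the bound with $R=2/\tau$ to

$$
X_i=(\Sigma+\tau I)^{-1/2}(\phi_i\phi_i^T+\tau I)(\Sigma+\tau I)^{-1/2}.
$$

For large $N$, outside a set of inputs of probability at most $2N^{-2}$,

$$
\Sigma\preceq\frac2{N_0}\sum_{t=1}^N\phi(x_t)\phi(x_t)^T+\tau I .
$$

With (20), this gives $\|g\|_x^2\le CN^{-1}(\log N)^4\|g\|_N^2$ for all $g\in\mathcal H$. Combining this with (19) and the bound on $f-f_j$ gives the stated rate on these inputs.

On the exceptional inputs, comparison with $g=0$ in (1) gives $\|\hat g_N\|_\infty^2\le\|\hat g_N\|_{\mathcal H}^2\le|Y|_2^2$. The conditional mean of $|Y|_2^2$ is at most $CN$, so these inputs contribute $O(1/N)$. ∎

### Proof of Proposition 7

Use the systems of Section 3.3, with the least $\ell$ such that $D\ge N\varepsilon^2$ and with $J=\lceil\log_2Q\rceil+2$. Note that $D$ does not depend on $J$. By (5), $\ell^2\big(\frac1{2\lambda}+\frac1a\big)\sim\log N$. So $J$ is bounded by a power of $\ell$, and

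$$
v=N^{-\frac{2\lambda}{2\lambda+a}+o(1)},\qquad D=N^{\frac a{2\lambda+a}+o(1)}.
$$

Draw $m$ uniformly from $\mathcal M^J$, and condition on the input. The vector $Sf_m$ of noiseless outputs satisfies $|Sf_m|_2^2\le N\varepsilon^2\le D$. Norms of functions below are those of $L_2(\mu)$.

Put $c_1=\min(1/16,\sigma^2/1024)$. We show that, for large $N$, every linear map $A$ satisfies

$$
\mathbb P\big(\|A(Sf_m+e)-f_m\|^2\le c_1v\big)\le\max\big(2^{-J},e^{-D/64}\big). \tag{21}
$$

For $e\in\mathbb R^N$, let $\mathcal G(e)$ be the set of the $m$ with $\|A(Sf_m+e)-f_m\|^2\le v/16$.

**Case 1: every $\mathcal G(e)$ has at most $(D/2)^J$ elements.** Conditioning on $e$ bounds the probability in (21) by $2^{-J}$.

**Case 2: some $\mathcal G(e_0)$ is larger.** Then, for some $i$, the block $m_i$ takes more than $D/2$ values on $\mathcal G(e_0)$. Choose $d=4\lfloor D/8\rfloor$ members of $\mathcal G(e_0)$ with distinct $i$-th blocks, and call their systems $f^1,\ldots,f^d$.

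By Lemma 4, the functions $1_{E_i}f^k/\sqrt v$ are orthonormal. Let $\Pi:L_2(\mu)\to\mathbb R^d$ return the inner products with them. Put $B=\Pi A$ and $\Theta=[Sf^1\ \cdots\ Sf^d]$. By the definition of $\mathcal G(e_0)$,

$$
B\Theta=\sqrt v\,I_d-(Be_0)\mathbf 1^T+\Delta,\qquad\|\Delta\|_F^2\le dv/16,
$$

where $\|\cdot\|_F$ is the Frobenius norm.

Let $s_k$ denote the $k$-th largest singular value. At most $d/4$ singular values of $\Delta$ exceed $\sqrt v/2$, and the middle term has rank at most one. Hence $s_{d/2}(B\Theta)\ge\sqrt v/2$. Moreover $\|\Theta\|_F^2\le dD$, so $s_{d/4+1}(\Theta)\le2\sqrt D$. The inequality $s_{k+l-1}(B\Theta)\le s_k(B)s_l(\Theta)$ now gives

$$
s_{d'}(B)^2\ge\frac v{16D},\qquad d':=\frac d4\ge\frac D{16}.
$$

So $A$ amplifies the noise in $d'$ directions. Project the error on the corresponding left singular vectors of $B$. For every $m\in\mathcal M^J$ we get

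$$
\|A(Sf_m+e)-f_m\|^2\ge\frac{\sigma^2v}{16D}\sum_{k=1}^{d'}(\xi_k+b_k)^2,
$$

where the $\xi_k$ are independent standard Gaussians and the $b_k$ do not depend on $e$. Since $\mathbb Ee^{-(\xi_k+b_k)^2}\le3^{-1/2}$, Markov's inequality gives

$$
\mathbb P\Big(\sum_{k=1}^{d'}(\xi_k+b_k)^2\le d'/4\Big)\le e^{d'/4}3^{-d'/2}\le e^{-D/64}.
$$

This proves (21).

For large $N$, the right side of (21) is at most $1/(4Q)$. So, with probability at least $3/4$, all $Q$ estimators have squared error above $c_1v$. Averaging over the input and over $m$, some $f_m\in\mathcal S$ satisfies $\mathbb E\min_q\|A_qY-f_m\|^2\ge\frac34c_1v$. ∎
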